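\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{strategy}{Strategy}
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rc}{r_{\mathrm{comm}}}
\newcommand{\rs}{r_{\mathrm{sense}}}

\begin{document}

\title{Target Assignment in Robotic Networks: Tight Excess-Distance Bounds for Short Ranges and the Threshold for Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ robots with limited communication and sensing ranges that must occupy $n$ targets, with all locations independent and uniform in the unit square. Yu, Chung, and Voulgaris gave a condition under which the robots travel exactly the length of an optimal matching. We ask how much farther they must travel when that condition fails.

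First, for robots that know $n$ and share a clock and a coordinate frame, we give a strategy whose expected excess distance is $O(\sqrt n\,e^{-n\rc^2/16}+\rs^{-1}e^{-n\rs^2/8})$. Its excess is zero whenever the earlier condition holds. Second, if $n$ is large and either range is at most a small constant times $n^{-1/2}$, we prove that every strategy has expected excess $\Omega(\sqrt n+1/\rs)$, which matches the upper bound. It follows that the best ratio of expected travel to expected optimal matching length tends to one if and only if $\rs\sqrt{n\log n}\to\infty$, whatever the communication range.
\end{abstract}

\section{Introduction}
This paper concerns the distance that robots lose because they do not know where the targets and the other robots are. There are $n$ robots and $n$ targets, placed independently and uniformly in the unit square. A robot communicates within distance $\rc$ and senses targets within distance $\rs$. We compare the total distance $D_n$ traveled until all targets are occupied with the length $D_n^*$ of an optimal matching, and we call $D_n-D_n^*$ the {\em excess distance}.

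The problem was posed by Yu, Chung, and Voulgaris \cite{YCV}, following work of Smith and Bullo \cite{SB} on completion time. By \cite[Theorem 4]{YCV}, zero excess can be guaranteed exactly when the initial communication graph is connected and every target is initially sensed. For this to hold with high probability, one needs $\Theta(r^{-2}\log(1/r))$ robots, where $r=\min\{\rc,\rs\}$; the sharp connectivity threshold is due to Penrose \cite{Pen}. For fewer robots, \cite{YCV} gives a rendezvous strategy with excess $O(1/\rc+1/\rs)$, as well as hierarchical strategies with constant approximation ratios for fixed ranges. Rendezvous has also been used when robots visit several targets each \cite{Bai}. We know of no earlier result that determines the order of the unavoidable excess when the condition of \cite{YCV} fails.

Our work also draws on random matching theory. Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} showed that $D_n^*$ has order $\sqrt{n\log n}$. The leading constant for squared distances was predicted in \cite{CLPS} and proved in \cite{AST}. For ordinary distances it was recently identified on the torus by Armegioiu, Goldman, Grotto, and Trevisan \cite{AGGT}; see \cite{HWWM} for the one-sample problem on the square. These results describe the optimum under full information. The excess studied here can be of smaller order than their error terms.

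We make three contributions. First, we refine the rendezvous strategy so that
\[
\E[D_n-D_n^*]\le 32\sqrt n\,e^{-n\rc^2/16}+12\,\rs^{-1}e^{-n\rs^2/8}
\]
for all $n$ and all ranges (Theorem \ref{t:upper}). The strategy has zero excess under the condition of \cite{YCV}. Up to a constant factor, the bound is never worse than $1/\rc+1/\rs$, and it stays finite at $\rc=0$.

Second, and this is the main result, we prove that for large $n$ and $\min\{\rc,\rs\}\le c_0/\sqrt n$, with $c_0>0$ an absolute constant,
\[
\inf_{\text{strategies}}\E[D_n-D_n^*]=\Theta\big(\sqrt n+1/\rs\big).
\]
The lower bound (Theorem \ref{t:lower}) allows labels, shared randomness, and unlimited time, computation, and message size. It is clear that finding the targets takes about $1/\rs$ of travel when $\rs$ is small. However, the robots have to travel about $\sqrt{n\log n}$ in any case, and they might hope to search and to meet along the way. We show that this cannot be done for free.

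Third, we obtain a necessary and sufficient condition for asymptotic distance optimality, valid for all ranges: $\inf\E[D_n]/\E[D_n^*]\to1$ if and only if $\rs\sqrt{n\log n}\to\infty$ (Theorem \ref{t:iff}). For fixed $\theta\in(0,1]$ and small $\rs$, the number of robots needed for ratio $1+\theta$ has order $1/(\theta^2\rs^2\log(1/\rs))$. Compared with the count in \cite{YCV} for exact optimality, the logarithm has moved to the denominator and $\rc$ has disappeared.

The lower bound uses the main theorem of the preprint \cite{AGGT} and adapts several known ideas. The linear field of Section \ref{ss:field} is that of \cite{CLPS,AST}. The Fourier smoothing in Section \ref{ss:flat} follows \cite{BL}, and playing a local matching lower bound against a smaller upper bound is in the spirit of \cite{HMO}. Section \ref{ss:explore} is a variant of the first-level case of the revealment inequality of Schramm and Steif \cite{SS}, which was extended to Poisson processes in \cite{LPY}.

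Section \ref{s:prelim} collects background, and Section \ref{s:problem} states the problem. Sections \ref{s:upper}--\ref{s:iff} present the three contributions in order. Section \ref{s:con} discusses what remains open.

\section{Preliminaries}\label{s:prelim}
Let $Q=[0,1]^2$. We write $|\cdot|$ for the Euclidean norm of a vector and for the area of a set, and $B(z,r)$ for a closed disc. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

The points $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ are independent and uniform in $Q$. Let $\xi$ be the signed measure with mass $+1$ at each $Y_j$ and $-1$ at each $X_i$, so that $\langle\psi,\xi\rangle=\sum_j\psi(Y_j)-\sum_i\psi(X_i)$.

\subsection{Matching and Duality}
Kantorovich--Rubinstein duality states that
\begin{equation}\label{e:dual}
D_n^*:=\min_\sigma\sum_{i=1}^n|X_i-Y_{\sigma(i)}|=\max\{\langle\psi,\xi\rangle:\psi\text{ is 1-Lipschitz}\},
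\end{equation}
where $\sigma$ ranges over permutations. A maximizer that vanishes at the center of $Q$ is bounded by $1$ on $Q$. It therefore extends from $Q$ to a 1-Lipschitz function on $\mathbb R^2$ that vanishes outside $Q^+=[-1,2]^2$. The maximizers vanishing outside $Q^+$ form a compact convex set, and we let $\phi$ be its unique element of least $L^2$ norm. We call $\phi$ the {\em potential}. It depends measurably on $(X,Y)$, and it changes sign when $X$ and $Y$ are exchanged.

\subsection{The Random Matching Constant}
It is classical that $\E[D_n^*]=\Theta(\sqrt{n\log n})$ \cite{AKT,BL}. Let $D_n^{\mathbb T}\le D_n^*$ be the optimal matching length for the distance of the torus $\mathbb R^2/\mathbb Z^2$.

\begin{theorem}[{\cite[Theorem 1.1 and Lemmas 2.8, 2.9]{AGGT}}]\label{t:aggt}
There is $\kappa\in(0,\infty)$ such that
\[
\E[D_n^{\mathbb T}]=(\kappa+o(1))\sqrt{\frac{n\log n}{2\pi}}.
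\]
Moreover, $\kappa=\lim_{\beta\downarrow1}\Phi_\beta(0)$, where $\Phi_\beta$ is the strictly convex $C^2$ solution on $[0,\infty)$ of
\[
\beta\Phi-s\Phi'=\sqrt{\Phi''\Phi'/s},\qquad \Phi'(0)=0,\quad \Phi''(0)=\beta\Phi(0)>0,\quad \lim_{s\to\infty}s^{-\beta}\Phi(s)=1 .
\]
\end{theorem}

The numerical value reported in \cite{AGGT} is $\kappa\approx0.8523$. We need the following inequality, which we prove without numerical computation.

\begin{lemma}\label{l:kappa}
$\kappa^2>2/3$.
\end{lemma}
\pf Since $\beta\Phi_\beta-s\Phi_\beta'\ge0$, the function $s^{-\beta}\Phi_\beta$ is nonincreasing, so $\Phi_\beta(s)\ge s^\beta$. The equation also gives
\begin{equation}\label{e:int}
\Phi_\beta'(s)^2=\int_0^s2t\,\big(\beta\Phi_\beta(t)-t\Phi_\beta'(t)\big)^2\,dt,
\end{equation}
and hence $0\le\Phi_\beta'\le\beta s\Phi_\beta$. Thus $\Phi_\beta$ and $\Phi'_\beta$ are locally bounded as $\beta\downarrow1$, and by \eqref{e:int} the derivatives are locally equicontinuous. A subsequence converges locally in $C^1$ to a convex function $\Phi$ with $\Phi(0)=\kappa$ and $\Phi(s)\ge s$.

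Put $p=\Phi'$ and $u=\Phi-sp\ge0$. Then $p^2=\int_0^s2tu^2\,dt$. Therefore $p/s\to\kappa$ as $s\to0$, and for $s>0$ we have $p'=su^2/p$ and $u'=-sp'\le0$. So $p$ increases strictly while $u>0$ and is constant afterwards. Since $\Phi(s)\ge s$ forces $\sup p\ge1$, we may take $p\in(0,1)$ as the independent variable, with
\[
u>0,\qquad \frac{du}{dp}=-s,\qquad \frac{ds}{dp}=\frac{p}{su^2}.
\]
Let $F=3p^2/u-3s^2u-s^3p$. Differentiation gives
\[
\frac{dF}{dp}=2s^3,\qquad \frac{d}{dp}\log\frac{us^3}{p^3}=\frac{F}{s^2up}.
\]
As $p\to0$ we have $F\to0$ and $us^3/p^3\to\kappa^{-2}$. Hence $F>0$ and $us^3>\kappa^{-2}p^3$ on $(0,1)$. It follows that
\[
\kappa^{4/3}\ge\int_0^1\Big(-\frac{d}{dp}u^{4/3}\Big)dp=\frac43\int_0^1u^{1/3}s\,dp>\frac23\,\kappa^{-2/3},
\]
which is the claim. \qed

\section{Target Assignment with Limited Ranges}\label{s:problem}
We use the range-based model of \cite{YCV}, with $0\le\rc\le\sqrt2$ and $0<\rs\le\sqrt2$. A range of $\sqrt2$ is unlimited within $Q$.

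\subsubsection*{Motion and information}
Robot $i$ starts at $X_i$ and moves at unit speed or stands still. Collisions are ignored. A robot knows $n$, the two ranges, its label, its position, and the time. It detects the location of any target within distance $\rs$. Two robots within distance $\rc$ are {\em in contact}, and information passes instantly through each connected component of the contact graph. Robots learn about one another only through contact. They may share a random seed independent of $(X,Y)$.

\subsubsection*{Strategies}
A control law cannot distinguish an absent robot or target from one that stays out of range. Accordingly, a {\em strategy} is a measurable rule that produces a {\em run}, that is, a family of trajectories, for every subcollection of the labeled robots and targets. For each value of the seed, it has two properties.
\begin{enumerate}
\item[(S)] If some targets are removed, the full run agrees with the reduced run up to and including the first time at which a robot of the reduced run is within $\rs$ of a removed target.
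\item[(C)] If the robots are split into groups and each group is run alone with all targets, the full run agrees with these separate runs up to and including the first time at which, in the separate runs, two robots of different groups are within $\rc$.
\end{enumerate}
Almost surely, the full run must end in finite time with one robot on each target. The other runs need not accomplish anything. Our lower bound uses the information constraints only through (S) and (C).

\begin{problem}
Let $D_n$ be the total length of the trajectories in the full run. Determine the smallest possible value of $\E[D_n-D_n^*]$ and the best approximation ratio
\[
R_n:=\inf_{\text{strategies}}\E[D_n]\,/\,\E[D_n^*].
\]
\end{problem}

\section{A Strategy for Arbitrary $\rc$ and $\rs$}\label{s:upper}
As in \cite{YCV}, we carry information across a grid and then reverse the motion. There are two changes. When $\rc$ is small, the robots meet on a grid whose size depends on $n$ and not on $\rc$. Also, the search for targets visits only those squares that contain no robot.

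The subroutine {\sc Relay} divides $Q$ into $b^2$ equal squares $q_1,\dots,q_{b^2}$, listed in serpentine order so that consecutive squares share a side. The {\em residents} of a square are the robots that start in it. Time is divided into slots of length $2$, and robots in contact always share all they know.

If $\rc\ge n^{-1/2}$, take $b=\lceil\sqrt5/\rc\rceil$. Otherwise take $b=\lceil\sqrt n\rceil$, and let every robot move to the center of its square in slot $0$. The {\em courier} of $q_k$ is its resident of lowest label. If $q_k$ has no resident, its courier is the robot that moved to its center in slot $k-1$, if there is one. In slot $k=1,\dots,b^2-1$, the courier of $q_k$ moves to the center of $q_{k+1}$, unless it is already in contact with a resident of $q_{k+1}$. After the last slot, all robots replay their trajectories backwards in time.

\begin{lemma}\label{l:relay}
After {\sc Relay}, every robot is at its initial location and knows everything that any robot knew beforehand. The distance traveled is always at most $16\sqrt n$, and its expectation is at most $16\sqrt n\,e^{-n\rc^2/16}$.
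\end{lemma}
\pf After slot $0$, the residents of a square are in contact with each other and with any robot at its center. By induction, the courier of $q_k$ holds the data of all residents of $q_1,\dots,q_k$. So a chain of contacts leads from every robot to the last courier. The replay traverses these chains in reverse, which proves the first claim.

If $\rc<n^{-1/2}$, the distance is at most $2(n/(\sqrt2\,b)+b)\le6\sqrt n\le16\sqrt n\,e^{-1/16}$. Otherwise, any two points of consecutive squares are within $\sqrt5/b\le\rc$. A courier then moves only into a square with no resident, at a cost of at most $4/b$ including the replay. A square has no resident with probability at most $e^{-n/b^2}$. Both bounds now follow from $b\le4/\rc\le4\sqrt n$. \qed

\begin{strategy}[{\sc Relay-Search-Relay}]\label{st}\mbox{}
\begin{enumerate}
\item If at time $0$ all $n$ robots are connected and together sense all $n$ targets, go to step 5.
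\item Run {\sc Relay}, so that all robots learn $X$.
\item Divide $Q$ into $\bar b^2$ squares in serpentine order, where $\bar b=\lceil\sqrt2/\rs\rceil$. For each maximal block of consecutive squares without residents, a resident of the square just before or just after the block, chosen by a fixed rule, visits the centers of the block and returns. Reserve time $4\bar b$ for this step.
\item Run {\sc Relay}, so that all robots learn $Y$.
\item All robots compute the same optimal matching and move straight to their targets.
\end{enumerate}
\end{strategy}

\begin{theorem}\label{t:upper}
For all $n\ge1$, $0\le\rc\le\sqrt2$, and $0<\rs\le\sqrt2$, Strategy \ref{st} satisfies
\[
\E[D_n-D_n^*]\le32\sqrt n\,e^{-n\rc^2/16}+\frac{12}{\rs}\,e^{-n\rs^2/8}.
\]
For every configuration of distinct points, $D_n-D_n^*\le32\sqrt n+12/\rs$. If the robots are initially connected and every target is initially sensed, then $D_n=D_n^*$.
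\end{theorem}
\pf Each robot can perform the test in step 1 because it knows $n$. The squares of step 3 have diameter at most $\rs$, so every target is sensed by a resident or a visitor of its square. That step costs at most $4/\bar b$ per square without residents. Its cost is thus at most $4\bar b$, and at most $4\bar b\,e^{-n/\bar b^2}$ in expectation, where $\bar b\le2\sqrt2/\rs$. Step 5 begins at the initial locations and costs $D_n^*$. Lemma \ref{l:relay} accounts for steps 2 and 4. \qed

\section{A Matching Lower Bound for Short Ranges}\label{s:lower}

\begin{theorem}\label{t:lower}
There are absolute constants $c_0,c_1,n_0>0$ such that, if $n\ge n_0$ and $\min\{\rc,\rs\}\le c_0/\sqrt n$, then every strategy satisfies
\[
\Prob\Big(D_n-D_n^*\ge c_1\big(\sqrt n+1/\rs\big)\Big)\ge c_1 .
\]
Hence, for these parameters, $\inf\E[D_n-D_n^*]=\Theta(\sqrt n+1/\rs)$.
\end{theorem}

For an arc $\gamma$ of a trajectory, running from $z$ to $z'$, define its {\em waste} as
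\[
W(\gamma)=\mathrm{length}(\gamma)-\big(\phi(z')-\phi(z)\big).
\]
Waste is nonnegative and additive along a trajectory. By \eqref{e:dual}, the total waste of all trajectories is exactly $D_n-D_n^*$. A robot therefore avoids waste only by following $\nabla\phi$. We show that $\nabla\phi$ is nearly constant on most small cells, and that its value on a cell cannot be predicted accurately when the cell is first explored. We then show that the robots have already moved near most cells by that time.

Fix a small absolute constant $\epsilon>0$, to be chosen at the end, and put
\[
b=\lfloor\epsilon\sqrt n\rfloor,\qquad m=b^2,\qquad \rho=\frac1b,\qquad \delta=\frac{\epsilon^2}{\sqrt n},\qquad d=3\delta,\qquad \Lambda=\frac{\log n}{4\pi}.
\]
In this section $n$ is large in terms of $\epsilon$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\epsilon$ fixed, uniformly in the ranges and the strategy. The constants $c,C$ do not depend on $\epsilon$.

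Divide $Q$ into $m$ square {\em cells} of side $\rho$. A cell $q$ has center $z_q$, and $q^+$ is the concentric square of side $3\rho$. Let $f_q$ be the average of $\nabla\phi$ over $q$, so that $|f_q|\le1$. Let $\omega_q$ be the oscillation (maximum minus minimum) of $z\mapsto\phi(z)-f_q\cdot z$ on $q^+$.

\subsection{The Potential Is Nearly Affine on Most Cells}\label{ss:flat}

\begin{lemma}\label{l:box}
Let $P\subseteq Q$ be a square of side $\ell$ with $N=n\ell^2\ge1$. Let $S_P$ be the maximum of $\langle\psi,\xi\rangle$ over 1-Lipschitz functions $\psi$ that vanish outside $P$. Then
\[
\E[S_P]\ge\ell^2\sqrt n\,\big(c\sqrt{\log N}-C\big),\qquad \mathrm{Var}(S_P)\le2n\ell^4 .
\]
\end{lemma}
\pf First let $P=Q$. Let $\psi$ be a dual maximizer for $D_n^{\mathbb T}$ with $|\psi|\le1$. Let $\chi$ be the periodic function equal to $\mathrm{dist}(\cdot,\partial Q)$ on $Q$; its mean is $1/6$. For each shift $a$, the function $\chi(\cdot-a)\psi$ is 2-Lipschitz and vanishes on the boundary of $Q+a$. Shifts modulo $1$ preserve the law of $\xi$, so $\E\langle\chi(\cdot-a)\psi,\xi\rangle\le2\E[S_Q]$. Averaging over $a$ and using Theorem \ref{t:aggt} gives $\E[S_Q]\ge\E[D_n^{\mathbb T}]/12\ge c\sqrt{n\log n}$.

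For general $P$, add or delete points at random so that $P$ contains exactly $\lceil N\rceil$ independent uniform points of each kind. The expected number of changes is at most $2(\sqrt N+1)$, and each changes $S_P$ by at most $\ell$. The first bound follows by scaling.

Resampling one of the $2n$ points changes $S_P$ by at most $\ell$, and changes it at all with probability at most $2\ell^2$. The Efron--Stein inequality gives the second bound. \qed

\begin{lemma}\label{l:flat}
$\frac1m\sum_q\E[\omega_q]=o(\delta)$.
\end{lemma}
\pf Let $h_j=4^j/n$, let $\Gamma_j$ be the Gaussian kernel with Fourier transform $e^{-h_j|w|^2}$, and put
\[
\phi_j=\phi*\Gamma_j,\qquad \alpha_j=\E\int_Q(1-|\nabla\phi_j|).
\]
We first show that $\alpha_0\to0$. To this end we bound $\E\langle\phi-\phi_J,\xi\rangle$ from both sides, for integers $1\le J\le\frac14\log_2n$.

For the lower bound, note that $\nabla\phi_J$ is an average of translates of $\nabla\phi_0$, with mean displacement at most $C\sqrt{h_J}\le C2^{-J}$. Thus $\alpha_J\ge\alpha_0-C2^{-J}$. Tile $Q$ by squares $P$ of side $\ell=1/\lfloor2^{-J/2}\sqrt n\rfloor$, and let $a_P=1-\max_P|\nabla\phi_J|\in[0,1]$. Since $|\nabla^2\phi_J|\le C/\sqrt{h_J}$,
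\[
\sum_P\ell^2\,\E[a_P]\ge\alpha_J-C\ell/\sqrt{h_J}\ge\alpha_0-C2^{-J/2}.
\]
If $\psi_P$ attains $S_P$, then $\phi_J+\sum_Pa_P\psi_P$ is 1-Lipschitz. The optimality of $\phi$ gives $\langle\phi-\phi_J,\xi\rangle\ge\sum_Pa_PS_P$. Also, $\E[a_PS_P]\ge\E[a_P]\E[S_P]-\mathrm{Var}(S_P)^{1/2}$. Lemma \ref{l:box}, with $N\ge2^J$, yields
\begin{equation}\label{e:gain}
\E\langle\phi-\phi_J,\xi\rangle\ge\sqrt n\,\big(c\,\alpha_0\sqrt J-C\big).
\end{equation}

For the upper bound, define for $j\ge1$
\[
M_j(w)=e^{-h_{j-1}|w|^2}-e^{-h_j|w|^2}\ge0,\qquad \nu_j=\E\int M_j(w)|w|^2|\widehat\phi(w)|^2\,dw .
\]
Plancherel's identity and $\int|\nabla\phi|^2\le9$ give $\sum_j\nu_j\le C$. The two samples have the same law, so $\E|\widehat\xi(w)|^2\le2n$. Since $\int M_j(w)|w|^{-2}dw=\pi\log4$, the Cauchy--Schwarz inequality gives $\E\langle\phi_{j-1}-\phi_j,\xi\rangle\le C\sqrt{n\nu_j}$. Finally, $|\phi-\phi_0|\le C/\sqrt n$ gives $\langle\phi-\phi_0,\xi\rangle\le C\sqrt n$. Comparing the sum of these bounds with \eqref{e:gain}, we obtain
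\[
\frac{\alpha_0}{\sqrt J}\le\frac CJ+\frac CJ\sum_{j=1}^J\sqrt{\nu_j}.
\]
Square this and sum over $J$. By Hardy's inequality, $\sum_J(J^{-1}\sum_{j\le J}\sqrt{\nu_j})^2\le4\sum_j\nu_j$, so the right side has a bounded sum. Hence $\alpha_0^2\log\log n\le C$.

Now let $x\in q$. Because $|\nabla\phi|\le1$,
\[
\int|\nabla\phi(z)-\nabla\phi_0(x)|^2\,\Gamma_0(x-z)\,dz\le1-|\nabla\phi_0(x)|^2\le2\big(1-|\nabla\phi_0(x)|\big).
\]
For $z\in q^+$, the quantity $|q^+|\,\Gamma_0(x-z)$ is bounded below by a positive constant that depends only on $\epsilon$. Let $e_q$ be the average of $|\nabla\phi-f_q|^2$ over $q^+$. For any vector $a$, it is at most $20$ times the average of $|\nabla\phi-a|^2$ over $q^+$. Taking $a=\nabla\phi_0(x)$ and averaging over $x$ and $q$ gives $\frac1m\sum_q\E[e_q]=O(\alpha_0)$.

Morrey's inequality with exponent $4$, together with $|\nabla\phi-f_q|\le2$, gives $\omega_q\le C\rho\,e_q^{1/4}$. By Jensen's inequality, $\frac1m\sum_q\E[\omega_q]=O(\rho\,\alpha_0^{1/4})=o(\delta)$. \qed

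\subsection{Correlation with a Linear Field}\label{ss:field}
Define
\[
K(w)=\frac{w}{2\pi\max\{|w|,\rho\}^2},\qquad K_q(z)=K(z_{q'}-z_q)\ \text{ for $z$ in the cell $q'$}.
\]
For $x\in q$ and $z\in Q$ we have $|K_q(z)-K(z-x)|\le C\rho/\max\{|z-x|,\rho\}^2$. Also, $\int_Q|K(z-x)|^2dz\le\frac1{2\pi}\log\frac1\rho+C\le\Lambda+C$. Therefore, uniformly in $q$ and $x\in q$,
\begin{equation}\label{e:K}
\int_Q|K_q(z)-K(z-x)|^2dz\le C,\qquad \int_Q|K_q|\le C,\qquad \int_Q|K_q|^2\le(1+o(1))\Lambda .
\end{equation}
Put
\[
g_q^Y=\sum_j\Big(K_q(Y_j)-\int_QK_q\Big),\qquad g_q^X=-\sum_i\Big(K_q(X_i)-\int_QK_q\Big).
\]
For families of random vectors indexed by cells, we use the inner product $(a,a')=\frac1m\sum_q\E[a_q\cdot a'_q]$ and its norm $\|\cdot\|$. By independence and \eqref{e:K},
\begin{equation}\label{e:g}
(g^X,g^Y)=0,\qquad \|g^X\|^2=\|g^Y\|^2\le n\Lambda',\qquad\text{where }\ \Lambda':=\frac1m\sum_q\int_Q|K_q|^2\le(1+o(1))\Lambda .
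\end{equation}

\begin{lemma}\label{l:corr}
$(f,g^X)=(f,g^Y)\ge(\kappa/\sqrt2-o(1))\sqrt{n\Lambda}$.
\end{lemma}
\pf The divergence of $K$ is the uniform probability density on $B(0,\rho)$. So $\int\nabla\phi(x)\cdot K(z-x)\,dx$ is the average of $\phi$ over $B(z,\rho)$, which is within $\rho$ of $\phi(z)$. With $G(x)=\langle K(\cdot-x),\xi\rangle$, this gives
\[
\int_{Q^+}\nabla\phi\cdot G\ge D_n^*-2n\rho .
\]
For $x\in Q^+\setminus Q$ we have $\E|G(x)|^2\le Cn\log(5/\mathrm{dist}(x,Q))$. That region thus contributes $O(\sqrt n)$ to the expected integral. For $x\in q$, \eqref{e:K} gives $\E|G(x)-g_q^X-g_q^Y|^2\le Cn$. Hence, by Theorem \ref{t:aggt},
\[
(f,g^X+g^Y)\ge\E[D_n^*]-O(\sqrt n)\ge(\kappa-o(1))\sqrt{2n\Lambda}.
\]
Exchanging $X$ and $Y$ turns $f$ into $-f$ and $g^Y$ into $-g^X$. So the two inner products are equal. \qed

\subsection{Limits on Prediction during Exploration}\label{ss:explore}
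Let $Z$ be one of the samples $X,Y$. The other sample, $Z'$, and the random seed are called the {\em side information}. An {\em exploration} reveals the points of $Z$ in an adaptive order. It is specified by measurable {\em alarm times} $T_i(z;A)\in[0,\infty]$, for $z\in Q$, $A\subseteq\{1,\dots,n\}$, and $i\notin A$. These may also depend on $(Z_j)_{j\in A}$ and on the side information.

Initially we reveal the set $A_0$ of indices $i$ such that $|Z_i-Z_j|\le d$ for some $j\ne i$. At step $k\ge1$, let $(t_k,i_k)$ be the lexicographically smallest of the pairs $(T_i(Z_i;A_{k-1}),i)$ with $i\notin A_{k-1}$, and put $A_k=A_{k-1}\cup\{i_k\}$. Nothing changes once all indices are revealed. The $\sigma$-field $\F_k$ is generated by the side information, $A_0,\dots,A_k$, and $(Z_j)_{j\in A_k}$.

A point $Z_i$ is {\em isolated} if all the other $2n-1$ points are at distance more than $d$ from it. A cell is {\em vacant} if it contains no isolated point of $Z$. Let $\tau_q$ be the first step at which an isolated point in $q$ is revealed, with $\tau_q=n$ if $q$ is vacant. This is a stopping time, since $Z_{i_k}$ is isolated exactly when it is farther than $d$ from $Z'$. Write $g=g^Z$ and $\bar g_q=\E[g_q\mid\F_{\tau_q}]$.

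\begin{lemma}\label{l:half}
If $\epsilon$ is small enough and $n$ is large, every exploration satisfies $\|\bar g\|^2\le(\frac12+C\epsilon)n\Lambda$. Moreover, the expected number of vacant cells is at most $3\epsilon m$.
\end{lemma}
\pf {\em Step 1: the conditional law.} Fix the history up to step $k$, and let $H$ be the set of unrevealed indices. For $i\in H$, let $U_i$ be the set of $z\in Q$ that are farther than $d$ from all revealed points of $Z$ and satisfy $(T_i(z;A_{l-1}),i)>(t_l,i_l)$ for all $l\le k$. Values $(z_i)_{i\in H}$ produce this history if and only if
\begin{equation}\label{e:law}
z_i\in U_i\ \text{ for all } i\in H,\qquad |z_i-z_j|>d\ \text{ for all distinct } i,j\in H .
\end{equation}
So, given $\F_k$, the unrevealed points are uniform on the set \eqref{e:law}. The same holds at the stopping time $\tau_q$.

Call $i$ {\em cornered} if at some step it is unrevealed and $|U_i|<\epsilon$. While $i$ is unrevealed, the history agrees with that of the exploration in which $i$ is deleted. The latter defines a decreasing sequence of sets $U_i$ that is independent of $Z_i$. If $i$ is cornered, then $Z_i$ lies in the first of these sets with area below $\epsilon$. Thus $\Prob(i\text{ is cornered})\le\epsilon$.

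{\em Step 2: the conditional variance.} Fix $q$, and let $\E_q$ denote expectation given $\F_{\tau_q}$. Take $H$ and $U_i$ at step $\tau_q$, and let $H_q=\{i\in H:|U_i|\ge\epsilon\}$. For $i\in H_q$, given the other points as well, $Z_i$ is uniform on
\[
V_i=U_i\setminus\bigcup_{j\in H\setminus\{i\}}B(Z_j,d),\qquad\text{and}\qquad |V_i|\ge\epsilon-\pi nd^2\ge\epsilon/2 .
\]
Let $\mu_i$ be the average of $K_q$ over $V_i$, and let $\zeta_i=K_q(Z_i)-\mu_i$. By \eqref{e:K}, $|\mu_i|\le C/\epsilon$. Hence $|\zeta_i|\le\bar K(Z_i)$, where $\bar K=|K_q|+C/\epsilon$ on $Q$ and $\bar K=0$ elsewhere. For large $n$, $\int\bar K^2\le2\Lambda$.

The vector $\zeta_i$ is orthogonal to every function of the points other than $Z_i$. With $S=\sum_{i\in H}K_q(Z_i)$, we therefore have $\E_q[(S-\E_qS)\cdot\zeta_i]=\E_q|\zeta_i|^2$. Since $g_q-\bar g_q=\pm(S-\E_qS)$, expanding $\E_q|S-\E_qS-\sum_{i\in H_q}\zeta_i|^2\ge0$ gives
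\[
\E_q|g_q-\bar g_q|^2\ge\sum_{i\in H_q}\E_q|\zeta_i|^2-\sum_{i,j\in H_q,\ i\ne j}\E_q[\zeta_i\cdot\zeta_j].
\]
The diagonal terms equal $\E_q|K_q(Z_i)|^2-\E_q|\mu_i|^2$. For $i\ne j$, define $\mu_j'$ like $\mu_j$, but without removing the disc around $Z_i$. Then $K_q(Z_j)-\mu_j'$ does not involve $Z_i$, so $\E_q[\zeta_i\cdot\zeta_j]=\E_q[\zeta_i\cdot(\mu_j'-\mu_j)]$. Moreover, $|\mu_j'-\mu_j|\le(2/\epsilon)\int_{B(Z_i,d)}\bar K$, and the conditional density of $Z_i$ is at most $2/\epsilon$. Thus
\[
|\E_q[\zeta_i\cdot\zeta_j]|\le\frac4{\epsilon^2}\iint_{|z-z'|\le d}\bar K(z)\bar K(z')\,dz\,dz'\le\frac{4\pi d^2}{\epsilon^2}\int\bar K^2\le\frac{C\epsilon^2\Lambda}{n}.
\]
For large $n$, we conclude that
\begin{equation}\label{e:var}
\E|g_q-\bar g_q|^2\ge\E\sum_{i\in H_q}|K_q(Z_i)|^2-C\epsilon n\Lambda .
\end{equation}

{\em Step 3: of any two cells, one comes first.} Call $Z_i$ {\em good} if it is isolated and $i$ is not cornered. This fails with probability at most $2\pi nd^2+\epsilon\le2\epsilon$. Let $N_q$ count the good points in $q$. The number of all points of $Z$ in $q$ has mean $n/m$ and variance at most $n/m$. Hence
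\begin{equation}\label{e:count}
\sum_q\E\big[(n/m-N_q)_+\big]\le\sqrt{mn}+2\epsilon n\le3\epsilon n .
\end{equation}
A vacant cell has $N_q=0$, so this proves the second claim.

Order the nonvacant cells by $\tau_q$, and put the vacant cells last in any order. If $q$ precedes $q'$, written $q\prec q'$, then every good point of $q'$ has its index in $H_q$. Since $|K|$ is even and $K(0)=0$,
\begin{align*}
\frac1m\sum_q\sum_{i\in H_q}|K_q(Z_i)|^2
&\ge\frac1m\sum_{q\prec q'}|K(z_{q'}-z_q)|^2N_{q'}\\
&\ge\frac{n\Lambda'}2-\sum_{q'}(n/m-N_{q'})_+\int_Q|K_{q'}|^2 .
\end{align*}
Together with \eqref{e:K}, \eqref{e:var}, and \eqref{e:count}, this gives $\|g-\bar g\|^2\ge n\Lambda'/2-C\epsilon n\Lambda$. The first claim now follows from $\|\bar g\|^2=\|g\|^2-\|g-\bar g\|^2$ and \eqref{e:g}. \qed

\begin{lemma}\label{l:predict}
There is an absolute constant $\eta>0$ with the following property, for all small enough $\epsilon$ and large $n$. For every exploration and all $\F_{\tau_q}$-measurable vectors $v_q$ with $|v_q|\le1$, we have $\|f-v\|^2\ge\eta$.
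\end{lemma}
\pf Let $g'=g^{Z'}$. It is determined by the side information, so $(g',\bar g)=(g',g)=0$. By \eqref{e:g} and Lemma \ref{l:half},
\[
(v,g'+2g)=(v,g'+2\bar g)\le\|g'+2\bar g\|\le\sqrt{(3+C\epsilon)n\Lambda}.
\]
Lemma \ref{l:corr} gives $(f,g'+2g)\ge(3\kappa/\sqrt2-o(1))\sqrt{n\Lambda}$. Since $\|g'+2g\|^2\le6n\Lambda$, subtraction and the Cauchy--Schwarz inequality yield
\[
\sqrt6\,\|f-v\|\ge3\kappa/\sqrt2-\sqrt{3+C\epsilon}-o(1).
\]
Lemma \ref{l:kappa} says exactly that $3\kappa/\sqrt2>\sqrt3$. \qed

\subsection{From Strategies to Explorations}
Assume that $\min\{\rc,\rs\}\le\delta$. Put $L=1$ if $\rs>\delta$, and $L=\lceil\epsilon/(6n\rs\delta)\rceil$ if $\rs\le\delta$. Two arcs {\em overlap} if they belong to the same robot and share a time interval in which it moves.

\begin{lemma}\label{l:arcs}
For every strategy there are an exploration and a random set of {\em exceptional} cells, of expected size at most $4\epsilon m$, with the following property. Each other cell $q$ is assigned $L$ nonoverlapping arcs of the full run, each of length $\delta$ and lying within distance $d$ of $q$. These arcs, and the event that $q$ is exceptional, are $\F_{\tau_q}$-measurable.
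\end{lemma}
\pf {\em Case 1: $\rc\le\delta<\rs$.} Take $Z=X$. Let $T_i(z;A)$ be the earlier of the following two times:
\begin{enumerate}
\item[(a)] the first time at which robot $i$, started at $z$ and run alone, has traveled distance $\delta$;
\item[(b)] the first time at which a robot of the group $A$, run as a group by itself, is within $2\delta$ of $z$.
\end{enumerate}
At step $k$, run the group $A_{k-1}$ and each remaining robot separately. Before time $t_k$, each remaining robot is less than $\delta$ from its starting point. These starting points are more than $3\delta$ apart, and they are more than $2\delta$ from all robots of the group. So no contact occurs between the separate runs before $t_k$. By (C), they agree with the full run on $[0,t_k]$.

Declare the vacant cells exceptional. For any other cell $q$, let $k=\tau_q$. The point $X_{i_k}\in q$ is isolated, so robot $i_k$ must travel more than $d$ to reach a target. Thus $t_k<\infty$ almost surely. If $t_k$ is given by (a), take the initial arc of length $\delta$ of robot $i_k$. Otherwise, some robot of $A_{k-1}$ has moved from outside $B(X_{i_k},3\delta)$ into $B(X_{i_k},2\delta)$. For the lowest such label, take the arc of length $\delta$ that ends at time $t_k$. In both cases the arc lies in $B(X_{i_k},d)$ and is determined by $\F_k$.

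{\em Case 2: $\rs\le\delta$.} Take $Z=Y$. Let $T_i(z;A)$ be the first time at which some robot is within $\rs$ of $z$, in the run with only the targets in $A$. By (S), the full run agrees on $[0,t_k]$ with the run for $A_{k-1}$. So this part of the full run is determined by $\F_k$, and $t_k$ is the time at which $Y_{i_k}$ is first sensed. That time is finite almost surely.

Let $\Sigma_q(t)$ be the set of points of $q$ that are farther than $d$ from all the $X_i$ and have been within $\rs$ of a robot by time $t$. Declare $q$ exceptional if it is vacant or if $|\Sigma_q(t_{\tau_q})|<\epsilon/n$.

To bound the probability of the second alternative, form the sets $\Sigma_q(t)$ in the run without target $j$. They increase with $t$ and are independent of $Y_j$. The union of those with area below $\epsilon/n$ has area at most $\epsilon/n$. If $q$ is exceptional but not vacant, then by (S) the point $Y_j$ with $j=i_{\tau_q}$ lies in its own such union. Summing over $j$ shows that this has probability at most $\epsilon$. With Lemma \ref{l:half}, the expected number of exceptional cells is at most $4\epsilon m$.

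Now let $q$ be nonexceptional, and put $t=t_{\tau_q}$. Cut each trajectory on $[0,t]$ into consecutive arcs of length $\delta$, the last possibly shorter. The points within $\rs$ of one arc have area at most $2\rs\delta+\pi\rs^2\le6\rs\delta$. So at least $L$ arcs come within $\rs$ of a point of $\Sigma_q(t)$. None of them is the first arc of its robot, because $\rs+\delta<d$. Their predecessors are distinct, have length $\delta$, and lie within $\rs+2\delta\le d$ of $q$. Select $L$ of these by a fixed rule. \qed

\noindent{\sc Proof of Theorem \ref{t:lower}.} Choose $\epsilon\le\eta/32$ small enough for Lemmas \ref{l:half} and \ref{l:predict} and for $2d<\rho$. Set $c_0=\epsilon^2$, so that Lemma \ref{l:arcs} applies.

For a nonexceptional cell $q$, let $v_q$ be the sum of the displacement vectors of its arcs, divided by $L\delta$. For an exceptional cell, let $v_q=0$. Then $v_q$ is $\F_{\tau_q}$-measurable and $|v_q|\le1$. The arcs of a nonexceptional cell $q$ lie in $q^+$, so their total waste is at least
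\[
L\delta\,(1-f_q\cdot v_q)-L\omega_q\ \ge\ L\delta\Big(\frac12|f_q-v_q|^2-\frac{\omega_q}\delta\Big).
\]
A point of the plane is within $d$ of at most four cells. Each piece of a trajectory is therefore used at most four times. As waste is nonnegative and additive,
\[
4(D_n-D_n^*)\ge mL\delta\,\Xi,\qquad \Xi:=\frac1m\sum_q\Big(\frac12|f_q-v_q|^2-\frac{\omega_q}\delta-\mathbf 1_{\{q\text{ exceptional}\}}\Big),
\]
where the terms of the exceptional cells are negative. Lemmas \ref{l:flat}, \ref{l:predict}, and \ref{l:arcs} give $\E[\Xi]\ge\eta/2-o(1)-4\epsilon\ge\eta/4$ for large $n$. Since $\Xi\le2$, we have $\Prob(\Xi\ge\eta/8)\ge\eta/16$.

It remains to bound $mL\delta$, using $m\ge\epsilon^2n/2$. If $\rs>\delta$, then $mL\delta\ge\epsilon^4\sqrt n/2$ and $1/\rs<\sqrt n/\epsilon^2$. If $\rs\le\delta$, then $mL\delta\ge\epsilon^3/(12\rs)$ and $\sqrt n\le1/\rs$. In both cases, $mL\delta$ is at least a fixed positive multiple of $\sqrt n+1/\rs$. This proves the probability bound. The last assertion follows from $D_n\ge D_n^*$ and Theorem \ref{t:upper}. \qed

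{\bf Remark.} Case 1 of Lemma \ref{l:arcs} uses only (C), and Case 2 uses only (S). Thus a short sensing range costs $\Omega(1/\rs)$ even under a central controller, and a short communication range costs $\Omega(\sqrt n)$ even when all targets are known.

\section{Asymptotic Optimality and the Number of Robots}\label{s:iff}

\begin{theorem}\label{t:iff}
Let $\rc\in[0,\sqrt2]$ and $\rs\in(0,\sqrt2]$.
\begin{enumerate}
\item[{\em i)}] Let the ranges depend on $n$ in any way. Then $R_n\to1$ if and only if $\rs\sqrt{n\log n}\to\infty$. Also, $R_n$ is bounded if and only if $\liminf\rs\sqrt{n\log n}>0$.
\item[{\em ii)}] For fixed ranges and $\theta\in(0,1]$, let $N_\theta$ be the least integer such that $R_n\le1+\theta$ for all $n\ge N_\theta$. If $\rs$ is small enough in terms of $\theta$, then for every $\rc$,
\[
\frac{c}{\theta^2\rs^2\log(1/\rs)}\le N_\theta\le\frac{C}{\theta^2\rs^2\log(1/\rs)} .
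\]
\end{enumerate}
\end{theorem}
\pf Divide the bounds of Theorems \ref{t:upper} and \ref{t:lower} by $\E[D_n^*]=\Theta(\sqrt{n\log n})$. This gives
\begin{align}
R_n-1&\le\frac{C}{\sqrt{\log n}}+\frac{C}{\rs\sqrt{n\log n}}&&\text{for all }n\ge2,\label{e:up}\\
R_n-1&\ge\frac{c}{\rs\sqrt{n\log n}}&&\text{if }n\ge n_0\text{ and }\rs\le c_0/\sqrt n.\label{e:low}
\end{align}
Both sufficiency claims in i) follow from \eqref{e:up}. If $\rs\sqrt{n\log n}$ is bounded along a subsequence, then $\rs\sqrt n\to0$ along it, so \eqref{e:low} eventually applies. This proves both necessity claims.

For ii), fix $a>0$ and let $n=\lceil a/(\theta^2\rs^2\log(1/\rs))\rceil$. As $\rs\to0$, we have $n\to\infty$, $\rs\sqrt n\to0$, and $\rs\sqrt{n\log n}\to\sqrt{2a}/\theta$. If $a$ is a small absolute constant, \eqref{e:low} gives $R_n>1+\theta$. If $a$ is a large absolute constant, the right side of \eqref{e:up} is at most $\theta$ for this $n$, and hence for all larger $n$. \qed

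\section{Conclusion and Discussions}\label{s:con}
For uniformly placed robots and targets, we have shown that the least expected excess distance has order $\sqrt n+1/\rs$ when $n$ is large and either range is at most $c_0/\sqrt n$. As a result, the sensing range alone decides whether asymptotic distance optimality is possible. Two questions remain.

\subsubsection*{Intermediate ranges}
When both ranges exceed $c_0/\sqrt n$, we prove only the upper bound of Theorem \ref{t:upper}. This does not affect Theorem \ref{t:iff}, since $R_n\to1$ in that regime. Our argument needs nearly half of the variance of one sample to remain hidden, and this fails when much of the sample is known at time zero. We do not know whether the exponential decay in Theorem \ref{t:upper} has the right form there.

\subsubsection*{Completion time}
Strategy \ref{st} saves distance by letting robots wait, and it solves one global assignment problem. The lower bound applies equally to fast and hierarchical strategies in the range-based model. We have not determined how much additional distance a deadline forces.

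\begin{thebibliography}{99}
\bibitem{YCV} J. Yu, S.-J. Chung, and P. G. Voulgaris, ``Target assignment in robotic networks: Distance optimality guarantees and hierarchical strategies,'' arXiv:1308.3956, 2013.
\bibitem{SB} S. L. Smith and F. Bullo, ``Monotonic target assignment for robotic networks,'' {\em IEEE Trans. Automat. Control}, vol. 54, 2009.
\bibitem{Pen} M. D. Penrose, ``The longest edge of the random minimal spanning tree,'' {\em Ann. Appl. Probab.}, vol. 7, 1997.
\bibitem{Bai} X. Bai, W. Yan, M. Cao, and J. Huang, ``Target assignment for robots constrained by limited communication range,'' arXiv:1702.04700, 2017.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' {\em Combinatorica}, vol. 4, pp. 259--264, 1984.
\bibitem{CLPS} S. Caracciolo, C. Lucibello, G. Parisi, and G. Sicuro, ``Scaling hypothesis for the Euclidean bipartite matching problem,'' {\em Phys. Rev. E}, vol. 90, 012118, 2014.
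\bibitem{AST} L. Ambrosio, F. Stra, and D. Trevisan, ``A PDE approach to a 2-dimensional matching problem,'' {\em Probab. Theory Related Fields}, vol. 173, 2019.
\bibitem{AGGT} V. Armegioiu, M. Goldman, F. Grotto, and D. Trevisan, ``Exact asymptotics for the 2D Euclidean random matching problem,'' arXiv:2609.08717, 2026.
\bibitem{HWWM} W. Huang, R. Wang, Y. Wu, and D. Meng, ``Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions,'' arXiv:2610.21070, 2026.
\bibitem{BL} S. G. Bobkov and M. Ledoux, ``A simple Fourier analytic proof of the AKT optimal matching theorem,'' {\em Ann. Appl. Probab.}, vol. 31, 2021.
\bibitem{HMO} M. Huesmann, F. Mattesini, and F. Otto, ``There is no stationary cyclically monotone Poisson matching in 2d,'' arXiv:2109.13590, 2021.
\bibitem{SS} O. Schramm and J. E. Steif, ``Quantitative noise sensitivity and exceptional times for percolation,'' {\em Ann. of Math.}, vol. 171, 2010.
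\bibitem{LPY} G. Last, G. Peccati, and D. Yogeshwaran, ``Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees,'' arXiv:2101.07180, 2021.
\end{thebibliography}

\end{document}
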